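\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{A Simple Proof of the Sample Complexity for Rank-1 Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-$1$ matrix sensing asks for an unknown rank-$k$ matrix $W_*\in\R^{d\times d}$, given the numbers $x_i^\top W_*y_i$ for independent Gaussian vectors $x_i,y_i$. The main theorem of Deng, Li and Song \cite{dls23} states that alternating minimization solves this problem with $m=O(\epsilon^{-2}(d+k^2)\log(d/\delta))$ samples and $\wt O(md^2k)$ time per iteration. Here $\delta$ is the failure probability, $\kappa$ is the condition number and $\epsilon<0.001/(k^{1.5}\kappa)$. We give a short, self-contained proof of these bounds.
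\begin{itemize}
\item Convergence comes from one matrix identity and two moment bounds. The scalar Bernstein inequality is the only concentration result we quote. Principal angles, singular vector perturbation and block matrices are not needed.
\item The running time comes from solving the normal equations on a $1/k$ fraction of each batch. No sketching solver is needed.
\end{itemize}
We also correct the statement where it cannot hold as printed.
\end{abstract}

\section{Introduction}

In matrix sensing, one wants to reconstruct a low-rank matrix from few linear measurements. In the rank-$1$ model of \cite{jd13,zjd15}, the unknown $W_*\in\R^{d\times d}$ has rank $k$, and we observe
\begin{align*}
b_i=x_i^\top W_*y_i,
\end{align*}
where the vectors $x_i,y_i\sim\N(0,I_d)$ are independent and known. Alternating minimization keeps an estimate $UV^\top$ and refits the two factors in turn by least squares, each time on a fresh batch of samples. Deng, Li and Song \cite{dls23} state improved sample and time bounds for this method. This paper gives a simpler proof of their theorem.

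\subsection{Our Result}

Let $\sigma_1^*\ge\dots\ge\sigma_k^*>0$ be the nonzero singular values of $W_*$, and let $\kappa=\sigma_1^*/\sigma_k^*$.

\begin{theorem}[Main theorem of \cite{dls23}, combination of Theorem~\ref{thm:conv}, Lemma~\ref{lem:cost} and Lemma~\ref{lem:median}]\label{thm:main}
Fix $\epsilon_0,\delta\in(0,0.1)$ and $0<\epsilon<0.001/(k^{1.5}\kappa)$. With large enough absolute constants, take
\begin{align*}
m=\Theta(\epsilon^{-2}(d+k^2)\log(d/\delta)),\qquad T=\Theta(\max\{1,\log(k\kappa\sigma_1^*/\epsilon_0)\}).
\end{align*}
From $O(mT)$ samples, in $T$ iterations of $O(md^2k)$ time each, one can compute $W$ such that
\begin{align*}
\|W-W_*\|\le\|W-W_*\|_F\le\epsilon_0
\end{align*}
with probability at least $1-\delta$. If $\log(1/\delta)=O(kd)$, then $W$ is the output of alternating minimization (Algorithm~\ref{alg:main}). For smaller $\delta$, it is the entrywise median of parallel runs of that algorithm.
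\end{theorem}

The parameters are those of \cite[Theorem 1.1]{dls23}. Our statement differs from the printed one in three places.
\begin{itemize}
\item {\bf Error.} The informal theorem in \cite{dls23} displays $(1-\epsilon_0)W_*\preceq W\preceq(1+\epsilon_0)W_*$, which no $W$ satisfies when $W_*=-e_1e_1^\top$. Its formal version \cite[Theorem 4.7]{dls23} concludes $\|W-W_*\|\le\epsilon_0$, and we prove that.
\item {\bf Output.} We return $\wh U_TV_T^\top$, where the printed algorithm returns $U_T\wh V_T^\top$. Even with exact subspaces and an exact fit, the latter equals $U_TU_{T-1}^\top W_*$, which is $W_*$ only if the two bases coincide.
\item {\bf Very small $\delta$.} The formal sample bound \cite[Theorem 5.7]{dls23} assumes $\log(d/\delta)=O(k)$. One run covers this range, and more. One run cannot cover every $\delta$ (Claim~\ref{cla:tiny}), so we use the median for the rest.
\end{itemize}
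We use no lemma from \cite{dls23}. In particular, we avoid the substitution $x_i=U_*U_*^\top x_i$ in its Lemmas 5.5 and 5.6, where $U_*$ is an orthonormal basis for the columns of $W_*$. That substitution is valid only when $k=d$.

\subsection{Related Work}

\paragraph{Alternating Minimization}
The view of alternating minimization as a perturbed power method is developed in \cite{jns13,h14}. Algorithm~\ref{alg:main} comes from \cite{jd13,zjd15}, whose analysis is the closest to ours in scope and is the one followed by \cite{dls23}. That route verifies three operator conditions by matrix concentration. It then bounds principal angles through four $dk\times dk$ block matrices, the inverse of a QR factor and the $\sin\theta$ theorem. For $k=1$, sharp predictions from a random start are given in \cite{clp22}.

\paragraph{Other Algorithms for Rank-$1$ Measurements}
We borrow from Lin and Ye \cite{ly16} the idea of applying concentration for one fixed matrix to the current residual. Soltani and Hegde \cite{sh17} use it as well. Both papers treat symmetric measurements and updates other than least squares, and their batch sizes carry additional logarithmic factors. Nuclear norm minimization \cite{cz15} and a modified hard thresholding method \cite{fs18} need only $O(dk)$ samples. McRae \cite{m26} shows that the factored objective has a benign landscape with $O(dk\log d)$ samples. These bounds are smaller than ours, but they do not analyze Algorithm~\ref{alg:main}.

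\paragraph{Least Squares with Random Design}
Splitting a regression error into a least eigenvalue and a correlation with the residual is standard, see for example \cite{s06}. Lower bounds on that eigenvalue under weak assumptions appear in \cite{o13,km13}. Mourtada \cite{m19} controls its whole lower tail, and hence its negative moments, under a general small-ball condition. Lemma~\ref{lem:lower} is a statement of that kind. As in \cite{o13,m19}, our proof averages over directions. It is short because we can afford to lose a logarithm.

\paragraph{Roadmap.}
Section~\ref{sec:tech} explains the ideas and Section~\ref{sec:prel} lists the tools. Section~\ref{sec:ana} proves convergence from the estimates of Sections~\ref{sec:meas} and~\ref{sec:shrink}. Section~\ref{sec:reg} bounds the cost of an iteration. Section~\ref{sec:delta} treats very small $\delta$ and concludes Theorem~\ref{thm:main}.

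\section{Technique Overview}\label{sec:tech}

\subsection{One Identity Implies Contraction}

For the current basis $U$, we track the residual $E=(I-UU^\top)W_*$ instead of an angle. If the regression returns $\wh V^\top=U^\top W_*+F$, then
\begin{align*}
U\wh V^\top-W_*=UF-E.
\end{align*}
We use this identity twice. Inserted in the normal equations, it shows that $F$ is much smaller than $E$. Projected away from the span of $\wh V$, it shows that the next residual has norm at most $2\|F\|_F$. Neither step loses a factor of $\kappa$.

\subsection{Moments Imply a Batch Size Free of $T$}

A plain union bound over the iterations would put $\log T$ into $m$. We contract the $p$-th moment of the error instead, with $p=\log(d/\delta)$. The probability that the first failure occurs at step $j$ then decays geometrically in $j$. One concentration lemma serves both the initialization, where it is applied to $W_*$, and the iterations, where it is applied to $E$.

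\subsection{Speeding up by Dropping Samples}

In our analysis, a regression needs at least $k$ times fewer samples than the initialization. So it may keep just $\lceil m/k\rceil$ samples of its batch. This turns the textbook cost $O(md^2k^2)$ into $O(md^2k)$.

\section{Preliminary}\label{sec:prel}

We fix notation in Section~\ref{sec:notation} and collect the standard tools in Section~\ref{sec:facts}.

\subsection{Notations}\label{sec:notation}

We write $\|A\|$, $\|A\|_F$ and $A^\dagger$ for the spectral norm, Frobenius norm and pseudoinverse. For $A\in\R^{d\times k}$, the matrix $\mathrm{QR}(A)\in\R^{d\times k}$ has orthonormal columns whose span contains the columns of $A$. For a random variable $Y$, let $\M_q[Y]:=(\E|Y|^q)^{1/q}$. The letter $C$ stands for absolute constants that may change between occurrences. The constant $C_0$ is fixed last, and is large compared with them. Time is counted in arithmetic operations. We assume $d\ge2$, since one measurement determines $W_*$ when $d=1$.

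\subsection{Randomness Facts}\label{sec:facts}

For $g\sim\N(0,1)$, we use $\E g^4=3$, $\E g^{2j}\le2^jj!$, $\E|g|^{-1/2}<\infty$, and $\M_q[g]\le\sqrt q$ for $q\ge2$.

\begin{fact}\label{fac:gauss}
Let $\|X\|_F=1$ and let $x,y\sim\N(0,I_d)$ be independent. If $q\ge2$ or $q=-1/2$, then $\E|x^\top Xy|^q\le(\E|g|^q)^2$.
\end{fact}
\begin{proof}
Conditioning on $y$ gives $\E|x^\top Xy|^q=\E|g|^q\cdot\E\|Xy\|_2^q$. By the SVD, $\|Xy\|_2^2$ is a convex combination of squared standard Gaussians. Now use the convexity of $t\mapsto t^{q/2}$.
\end{proof}

\begin{fact}[Nets, see Sections 4.2 and 4.4 in \cite{v18}]\label{fac:net}
For $0<\theta\le1$, the unit sphere of $\R^n$ has a $\theta$-net of size at most $(3/\theta)^n$. Hence every cap of Euclidean radius $\theta$ has normalized measure at least $(\theta/3)^n$. If $N$ is a $1/4$-net, then $\|A\|\le2\max_{u,v\in N}u^\top Av$ for all $A\in\R^{n\times n}$.
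\end{fact}

\begin{theorem}[Scalar Bernstein inequality, Theorem 2.10 in \cite{blm13}]\label{thm:bernstein}
Let $\zeta_1,\dots,\zeta_r$ be independent, with $\E|\zeta_i|^j\le\frac{j!}{2}\nu c^{j-2}$ for all integers $j\ge2$. Then, for $t>0$,
\begin{align*}
\Pr\Big[\frac1r\sum_{i=1}^r(\zeta_i-\E\zeta_i)\ge\sqrt{2\nu t/r}+ct/r\Big]\le e^{-t}.
\end{align*}
\end{theorem}

\section{Analysis}\label{sec:ana}

Section~\ref{sec:def} gives the algorithm and the errors we track. Section~\ref{sec:conv} proves convergence from an induction, which is carried out in Section~\ref{sec:ind}.

\subsection{Definitions}\label{sec:def}

\begin{algorithm}[!ht]
\caption{Alternating minimization \cite{jd13,zjd15,dls23}. The choice $r=m$ solves each regression on its whole batch. The choice $r=\lceil m/k\rceil$ replaces the sketching solver of \cite{dls23}.}\label{alg:main}
\begin{algorithmic}[1]
\State Take independent batches $0,1,\dots,2T$ of $m$ samples each
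\State $W_0\gets\frac1m\sum_{i=1}^mb_ix_iy_i^\top$ \Comment{Batch $0$}
\State $U_0\gets$ the $k$ leading left singular vectors of $W_0$
\For{$t=1,\dots,T$}
\State $\wh V_t\gets\arg\min_{V\in\R^{d\times k}}\sum_{i=1}^r(b_i-x_i^\top U_{t-1}V^\top y_i)^2$, \quad $V_t\gets\mathrm{QR}(\wh V_t)$ \Comment{Batch $2t-1$}
\State $\wh U_t\gets\arg\min_{U\in\R^{d\times k}}\sum_{i=1}^r(b_i-x_i^\top UV_t^\top y_i)^2$, \quad $U_t\gets\mathrm{QR}(\wh U_t)$ \Comment{Batch $2t$}
\EndFor
\State \Return $W_T\gets\wh U_TV_T^\top$
\end{algorithmic}
\end{algorithm}

\begin{definition}[Errors]\label{def:err}
The residuals $\rho_j$ and the fitting errors $f_j$ are
\begin{align*}
\rho_{2t-1}&:=\|W_*(I-V_tV_t^\top)\|_F, & f_{2t-1}&:=\|\wh V_t^\top-U_{t-1}^\top W_*\|_F,\\
\rho_{2t}&:=\|(I-U_tU_t^\top)W_*\|_F, & f_{2t}&:=\|\wh U_t-W_*V_t\|_F
\end{align*}
for $1\le t\le T$, together with $\rho_0:=\|(I-U_0U_0^\top)W_*\|_F$ and $f_0:=\rho_0/2$. Let $\Omega_j$ be the event that $f_i\le2^{-i}\sigma_k^*/4$ for all $0\le i<j$. In particular, $\Omega_0$ always holds.
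\end{definition}

\subsection{Main Result}\label{sec:conv}

\begin{theorem}[Convergence]\label{thm:conv}
Let $\delta\in(0,0.1)$ and $p:=\log(d/\delta)$. Suppose that
\begin{itemize}
\item $m\ge C_0k^2\kappa^2p(d+p)$,
\item $m/k\le r\le m$.
\end{itemize}
Then, for any $T\ge1$, with probability at least $1-\delta$ the output of Algorithm~\ref{alg:main} satisfies
\begin{align*}
\|W_T-W_*\|_F\le2\cdot4^{-T}\sigma_k^*.
\end{align*}
\end{theorem}
\begin{proof}
We have
\begin{align*}
1-\Pr[\Omega_{2T+1}]=\sum_{j=0}^{2T}\Pr[f_j{\bf 1}_{\Omega_j}>2^{-j}\sigma_k^*/4]\le\sum_{j\ge0}3^{-(j+1)p}\le2e^{-p}\le\delta,
\end{align*}
where the first step splits according to the first failure, and the second is Markov's inequality with Part 2 of Lemma~\ref{lem:ind}. On $\Omega_{2T+1}$, the triangle inequality and Part 1 of that lemma give
\begin{align*}
\|\wh U_TV_T^\top-W_*\|_F\le f_{2T}+\rho_{2T-1}\le f_{2T}+2f_{2T-1}\le\tfrac54\cdot4^{-T}\sigma_k^*.
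\end{align*}
\end{proof}

\subsection{Main Induction Hypothesis}\label{sec:ind}

\begin{lemma}\label{lem:ind}
Under the conditions of Theorem~\ref{thm:conv}, the following hold for $0\le j\le2T$.
\begin{itemize}
\item Part 1. On $\Omega_j$, we have $\rho_j\le2f_j$.
\item Part 2. $\M_p[f_j{\bf 1}_{\Omega_j}]\le6^{-j}\sigma_k^*/12$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j=0$, these are the definition of $f_0$ and Lemma~\ref{lem:init}. Let $j\ge1$ and assume both parts for $j-1$. An update of $U$ is an update of $V$ for the matrix $W_*^\top$, with $x_i$ and $y_i$ exchanged. So Section~\ref{sec:shrink} applies to step $j$ for either parity.

{\bf Proof of Part 1.} On $\Omega_j\subseteq\Omega_{j-1}$ we have $\rho_{j-1}\le2f_{j-1}\le\sigma_k^*/2$. Lemma~\ref{lem:next} gives $\rho_j\le2f_j$.

{\bf Proof of Part 2.} Batches $0,\dots,j-1$ determine the current basis and the event $\Omega_j$. Therefore
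\begin{align*}
\M_p[f_j{\bf 1}_{\Omega_j}]\le\tfrac1{12}\M_p[\rho_{j-1}{\bf 1}_{\Omega_j}]\le\tfrac16\M_p[f_{j-1}{\bf 1}_{\Omega_{j-1}}],
\end{align*}
where the first step is Lemma~\ref{lem:F} conditioned on those batches, and the second is Part 1 for $j-1$.
\end{proof}

\section{Measurements Are Good}\label{sec:meas}

Section~\ref{sec:conc} proves concentration at one fixed matrix, and Section~\ref{sec:init} applies it to the initialization. Section~\ref{sec:lower} bounds the least eigenvalue of a regression. For the first $r$ samples of a batch, we write
\begin{align*}
\cH_r(X):=\frac1r\sum_{i=1}^r(x_i^\top Xy_i)\,x_iy_i^\top.
\end{align*}

\subsection{Concentration at a Fixed Matrix}\label{sec:conc}

\begin{lemma}\label{lem:conc}
Let $p\ge\max\{2,\log d\}$ and $\eta:=\sqrt{p(d+p)/r}\le1$. Every fixed $X\in\R^{d\times d}$ satisfies
\begin{align*}
\M_p[\,\|\cH_r(X)-X\|\,]\le C\eta\|X\|_F.
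\end{align*}
\end{lemma}
\begin{proof}
We use the standard truncation and net argument. Assume $\|X\|_F=1$. Fix $s\ge1$, and put
\begin{align*}
q:=8sp/\eta,\qquad\tau:=eq,\qquad\beta_i:=x_i^\top Xy_i,\qquad\ov\beta_i:=\beta_i{\bf 1}_{|\beta_i|\le\tau}.
\end{align*}

{\bf Truncation.} Fact~\ref{fac:gauss} gives $\M_q[\beta_i]\le q$, so $\Pr[|\beta_i|>\tau]\le e^{-q}$. Also,
\begin{align*}
\log(2r)=\log(2p)+\log(d+p)+2\log(1/\eta)\le p+2p+p/\eta\le q/2.
\end{align*}
Thus $\cH_r(X)$ equals $\ov H:=\frac1r\sum_i\ov\beta_ix_iy_i^\top$, except with probability $re^{-q}\le\frac12e^{-4sp}$.

{\bf One pair of directions.} Fix unit vectors $u,v$. Let $g_i:=u^\top x_i$, $h_i:=v^\top y_i$ and $\zeta_i:=\ov\beta_ig_ih_i$. We have $\E[\beta_ig_ih_i]=u^\top Xv$, and $\E\beta_i^4\le9$ by Fact~\ref{fac:gauss}. So Cauchy--Schwarz gives, for $j\ge2$,
\begin{align*}
|\E\zeta_i-u^\top Xv|&\le\tau^{-1}\E[\beta_i^2|g_ih_i|]\le3/\tau\le\eta,\\
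\E|\zeta_i|^j&\le\tau^{j-2}\E[\beta_i^2|g_ih_i|^j]\le3\tau^{j-2}\E g^{2j}\le\tfrac{j!}{2}\cdot24\cdot(2\tau)^{j-2}.
\end{align*}
Apply Theorem~\ref{thm:bernstein} with $t:=6s(d+p)$, so that $t/r=6s\eta^2/p$. Except with probability $e^{-t}$,
\begin{align*}
u^\top(\ov H-X)v\le\eta+\sqrt{48t/r}+2\tau t/r\le Cs^2\eta.
\end{align*}

{\bf All directions.} The $1/4$-net of Fact~\ref{fac:net} has at most $12^{2d}\le e^{5d}$ pairs, and $e^{5d-t}\le\frac12e^{-4sp}$. Hence $Y:=\|\cH_r(X)-X\|/(C\eta)$ satisfies $\Pr[Y>s^2]\le e^{-4sp}\le s^{-4p}$ for every $s\ge1$. This says $\Pr[Y^p>w]\le w^{-2}$ for $w\ge1$, and so $\E Y^p\le2$.
\end{proof}

\subsection{Initialization Is Good}\label{sec:init}

\begin{lemma}\label{lem:init}
We have $f_0\le\sqrt k\,\|W_0-W_*\|$. Under the conditions of Theorem~\ref{thm:conv}, $\M_p[f_0]\le\sigma_k^*/12$.
\end{lemma}
\begin{proof}
Since $U_0U_0^\top W_0$ is a best rank-$k$ approximation of $W_0$,
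\begin{align*}
\|(I-U_0U_0^\top)W_*\|\le\|(I-U_0U_0^\top)W_0\|+\|W_0-W_*\|\le2\|W_0-W_*\|.
\end{align*}
The matrix on the left has rank at most $k$, which gives the first claim. Next, $W_0=\cH_m(W_*)$ and $\|W_*\|_F\le\sqrt k\kappa\sigma_k^*$. So Lemma~\ref{lem:conc} gives $\M_p[f_0]\le Ck\kappa\sigma_k^*\sqrt{p(d+p)/m}\le C\sigma_k^*/\sqrt{C_0}\le\sigma_k^*/12$.
\end{proof}

\subsection{The Least Eigenvalue Is Good}\label{sec:lower}

\begin{lemma}\label{lem:lower}
Fix $U\in\R^{d\times k}$ with orthonormal columns. Let $\lambda$ be the minimum of
\begin{align*}
Q(Z):=\frac1r\sum_{i=1}^r(x_i^\top UZy_i)^2
\end{align*}
over the sphere $S:=\{Z\in\R^{k\times d}:\|Z\|_F=1\}$. If $n:=dk$ and $r\ge6n\log n$, then $\M_{r/16}[1/\lambda]\le C$.
\end{lemma}
\begin{proof}
Rank-one matrices span $\R^{k\times d}$ and $r\ge n$, so the determinant of the form $Q$ is a nonzero polynomial in the samples. Thus $\lambda>0$ almost surely. Let $\Lambda$ be the maximum of $Q$ on $S$, and let $J$ be the average of $Q^{-r/4}$ over $S$.

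For each $Z\in S$, the AM--GM inequality gives $Q(Z)^{-r/4}\le\prod_i|x_i^\top UZy_i|^{-1/2}$. By independence and Fact~\ref{fac:gauss}, we get $\E J\le C^r$.

Next, $\Lambda\le\frac1r\sum_i\|U^\top x_i\|_2^2\|y_i\|_2^2$, and each summand is a sum of $n$ products of two independent squared standard Gaussians. Minkowski's inequality gives $\M_{n/2}[\Lambda]\le n\M_n[g]^4\le n^3$, so $\E\Lambda^{n/2}\le e^r$.

Finally, $\sqrt Q$ is $\sqrt\Lambda$-Lipschitz. So $Q\le4\lambda$ on the cap of radius $\sqrt{\lambda/\Lambda}$ around a minimizer, and Fact~\ref{fac:net} gives
\begin{align*}
J\ge\Big(\frac{\lambda}{9\Lambda}\Big)^{n/2}(4\lambda)^{-r/4}.
\end{align*}
With $a:=r/8-n/4$, this yields $\lambda^{-2a}\le C^r\Lambda^{n/2}J$. By Cauchy--Schwarz,
\begin{align*}
\E\lambda^{-a}\le(C^r\cdot\E\Lambda^{n/2}\cdot\E J)^{1/2}\le C^r.
\end{align*}
Since $r\ge4n$, we have $a\ge r/16$. Hence $\M_{r/16}[1/\lambda]\le\M_a[1/\lambda]\le C^{16}$.
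\end{proof}

\section{One Shrinking Step}\label{sec:shrink}

We study one update of $V$. Section~\ref{sec:F} bounds its fitting error, and Section~\ref{sec:next} bounds the next residual. Fix $U\in\R^{d\times k}$ with orthonormal columns. Let $\wh V$ be the least squares fit against $U$ on $r$ fresh samples, and let $V:=\mathrm{QR}(\wh V)$. With $E:=(I-UU^\top)W_*$ and $F:=\wh V^\top-U^\top W_*$, we have
\begin{align}\label{eq:key}
U\wh V^\top-W_*=UF-E.
\end{align}

\subsection{Upper Bound on the Fitting Error}\label{sec:F}

\begin{lemma}\label{lem:F}
Under the conditions of Theorem~\ref{thm:conv}, $\M_p[\,\|F\|_F]\le\|E\|_F/12$.
\end{lemma}
\begin{proof}
The normal equations are $U^\top\cH_r(U\wh V^\top-W_*)=0$. With $Q$ and $\lambda$ as in Lemma~\ref{lem:lower},
\begin{align}\label{eq:normal}
\lambda\|F\|_F^2\le Q(F)=\langle F,U^\top\cH_r(UF)\rangle=\langle F,U^\top\cH_r(E)\rangle\le\|F\|_F\|U^\top\cH_r(E)\|_F,
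\end{align}
where the third step combines the normal equations with Eq.~\eqref{eq:key}. Since $U^\top E=0$ and $U^\top$ has $k$ rows, $\|U^\top\cH_r(E)\|_F\le\sqrt k\,\|\cH_r(E)-E\|$. Therefore
\begin{align*}
\M_p[\,\|F\|_F]\le\sqrt k\cdot\M_{2p}[1/\lambda]\cdot\M_{2p}[\,\|\cH_r(E)-E\|\,]\le C\sqrt{\frac{kp(d+p)}{r}}\,\|E\|_F\le\frac{\|E\|_F}{12},
\end{align*}
where the first step is Cauchy--Schwarz, the second uses Lemma~\ref{lem:lower} and Lemma~\ref{lem:conc} at exponent $2p$, and the last uses $r\ge C_0kp(d+p)$. As $\log(dk)\le2p$, this bound on $r$ also gives $r\ge\max\{6dk\log(dk),\,32p,\,2p(d+2p)\}$, which is what the two lemmas need.
\end{proof}

\subsection{Upper Bound on the Next Residual}\label{sec:next}

\begin{lemma}\label{lem:next}
If $\|E\|_F\le\sigma_k^*/2$, then $\|W_*(I-VV^\top)\|_F\le2\|F\|_F$.
\end{lemma}
\begin{proof}
Multiply Eq.~\eqref{eq:key} on the right by $P:=I-VV^\top$. Since $\wh V^\top P=0$ and $E=EW_*^\dagger W_*$,
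\begin{align*}
W_*P=(EW_*^\dagger)W_*P-UFP.
\end{align*}
Now $\|EW_*^\dagger\|\le1/2$, so $\|W_*P\|_F\le\frac12\|W_*P\|_F+\|F\|_F$.
\end{proof}

The proof of Theorem~\ref{thm:conv} is now complete.

\begin{remark}
The same steps cover the conditional form \cite[Theorem 4.7]{dls23}, with $r=m$ and with $T$ as in Theorem~\ref{thm:main}. Put $G(u,u'):=\frac1m\sum_i(x_i^\top u)(x_i^\top u')y_iy_i^\top$. That form assumes $\|W_0-W_*\|\le\epsilon\sigma_1^*$ and $\|G(u,u')-\langle u,u'\rangle I\|\le\epsilon$ for equal or orthogonal unit vectors, and likewise with $x_i,y_i$ exchanged. The matrix of $Q$ has blocks $G(u,u')$ indexed by the columns of $U$, so $\lambda\ge1-k\epsilon$. If $E=\sum_ls_lu_l'v_l^\top$ is a compact SVD, the row of $U^\top\cH_m(E)$ indexed by $u$ is $\sum_ls_lv_l^\top G(u,u_l')$, which has norm at most $\epsilon\sqrt k\|E\|_F$. So Eq.~\eqref{eq:normal} gives $\|F\|_F\le\|E\|_F/12$. Also $f_0\le\sqrt k\epsilon\sigma_1^*\le\sigma_k^*/12$. The induction then gives $f_j\le6^{-j}\sigma_k^*/12$ deterministically.
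\end{remark}

\section{Matrix Sensing Regression}\label{sec:reg}

We now bound the cost of an iteration. The initialization, which is unchanged from \cite{dls23}, takes $O(md^2)$ time and one SVD.

\begin{lemma}[Cost per iteration]\label{lem:cost}
Let $m$ be as in Theorem~\ref{thm:conv} and let $r=\lceil m/k\rceil$. Then an iteration of Algorithm~\ref{alg:main} takes $O(md^2k)$ time.
\end{lemma}
\begin{proof}
An update of $V$ is a least squares problem with $n=dk\le r$ unknowns and the $r$ rows $\mathrm{vec}(U^\top x_iy_i^\top)$. Writing the rows takes $O(rn)$ time. Forming and solving the normal equations takes $O(rn^2+n^3)=O(rd^2k^2)=O(md^2k)$ time. The QR step takes $O(dk^2)$ time. An update of $U$ costs the same.
\end{proof}

\begin{remark}
The choice $r=m$ meets the same bound if $n\times n$ matrices are multiplied in $O(n^{2.5})$ time \cite{cw90}. Grouping the rows into square blocks forms the normal equations in $O(mn^{1.5})$ time. Both $mn^{1.5}$ and $n^3$ are at most $md^2k$, because $k\le d$ and $m\ge dk^2$.
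\end{remark}

\section{Every Failure Probability}\label{sec:delta}

Section~\ref{sec:median} applies the usual median trick and finishes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:tiny}, which that proof does not use, shows why one run cannot serve every $\delta$.

\subsection{Median of Parallel Runs}\label{sec:median}

\begin{lemma}\label{lem:median}
Make $R:=\lceil\log_d(1/\delta)\rceil$ independent runs of Algorithm~\ref{alg:main}, each with the least batch size that Theorem~\ref{thm:conv} allows for failure probability $d^{-8}$. The batch sizes add up to $O(k^2\kappa^2d\log(d/\delta))$. With probability at least $1-\delta$, the entrywise median $W$ of the outputs satisfies $\|W-W_*\|_F\le4^{1-T}\sigma_k^*$.
\end{lemma}
\begin{proof}
Each batch size is $O(k^2\kappa^2d\log d)$, and $R\log d\le\log(d/\delta)$. Call a run good if its Frobenius error is at most $\gamma:=2\cdot4^{-T}\sigma_k^*$. At least $3R/4$ runs are good, except with probability $2^R(d^{-8})^{R/4}\le d^{-R}\le\delta$. In each entry, at least $R/2$ runs err by as much as the median, and at least $R/4$ of these are good. Summing the squared errors over the entries gives $\frac R4\|W-W_*\|_F^2\le R\gamma^2$.
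\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice of $T$ gives $4^{1-T}\sigma_k^*\le\epsilon_0$. Since $\epsilon^{-2}\ge k^3\kappa^2$, the number $m$ is at least a large constant times $k^3\kappa^2dp$, where $p=\log(d/\delta)$. If $\log(1/\delta)=O(kd)$, then $d+p=O(kd)$, and Theorem~\ref{thm:conv} applies. Otherwise we use Lemma~\ref{lem:median}, whose batch sizes add up to at most $m$. In both cases there are at most $(2T+1)m$ samples, and by Lemma~\ref{lem:cost} an iteration takes $O(md^2k)$ time in total. The medians take a further $O(Rd^2)$ time.
\end{proof}

\subsection{One Run Is Not Enough}\label{sec:tiny}

\begin{claim}\label{cla:tiny}
Let $d=2$, $k=1$ and $W_*=e_1e_1^\top$, and fix $T$. For large $m$, Algorithm~\ref{alg:main} has $\|W_T-W_*\|>1$ with probability at least $\exp(-O(m^{2/3}))$. If $m=\Theta(\log(1/\delta))$, this exceeds $\delta$ for all small $\delta$.
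\end{claim}
\begin{proof}
Let $w:=(1,1)^\top$, $z:=(2,-1)^\top$ and $L:=m^{1/3}$. Consider the following event. The first pair $(x_1,y_1)$ of batch $0$ is within distance $1$ of $(Lw,Lw)$. The first two pairs of every later batch are within distance $1$ of $(Le_1,Le_1)$ and $(Lw,Lz)$. In every batch, the remaining pairs satisfy $\sum_i\|x_i\|_2^2\|y_i\|_2^2\le8m$. By the Gaussian density and Markov's inequality, this event has probability at least $\exp(-O(L^2))$.

Divide all sums by $L^4$. Since $m/L^4\to0$, only the planted pairs survive as $m\to\infty$, uniformly on the event. So $U_0$ tends to $w/\sqrt2$ up to sign. The matrices $W_*$ and $ww^\top$ give equal measurements on $(e_1,e_1)$ and on $(w,z)$. When either factor is fixed to $\pm w/\sqrt2$, these two measurements form a nonsingular system for the other factor. By continuity, each of the $2T$ fitted matrices tends to $ww^\top$. Finally, $\|ww^\top-W_*\|>1$.
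\end{proof}

\end{document}
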